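\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}\numberwithin{defn}{section}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Limit Theorem\\ in Singular Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the Fisher information of a regression model degenerates, the mean
generalization and training errors are governed to order $1/n$ by the real log
canonical threshold and the singular fluctuation. We give a short proof of this
theorem of Watanabe. The model is rewritten as a linear regression in a Hilbert
space, so that the sample enters only through two sums of independent vectors.
The posterior mean is then shown to converge without computing its limit.
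No empirical process theory is used, and resolution of singularities is needed
only for the classical expansion of a nonrandom Laplace integral.
The proof requires moments of order $4$, where the original statements
require orders $8$ and $12$.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^{M}$ with density $q(x)$, let
$r_{0}:\R^{M}\to\R^{N}$ be measurable, and suppose that $Y-r_{0}(X)$ is
independent of $X$ and normal with mean zero and covariance $\sigma^{2}I$,
where $\sigma>0$. We observe independent copies $(X_{i},Y_{i})$, $i=1,\dots,n$,
of $(X,Y)$. A model is a measurable function $r(x,w)\in\R^{N}$ whose parameter
$w$ ranges over a set $W\subset\R^{d}$ with a prior density $\varphi(w)$.
For a fixed $\beta>0$, the posterior average is
\[
E_{w}[F]=\frac{\int_{W}F(w)e^{-\beta H(w)}\varphi(w)dw}
{\int_{W}e^{-\beta H(w)}\varphi(w)dw},
\qquad
H(w)=\frac12\sum_{i=1}^{n}|Y_{i}-r(X_{i},w)|^{2}.
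\]
The generalization error, the training error, and the total posterior variance are
\begin{align*}
G&=\frac12E_{X,Y}\bigl[|Y-E_{w}[r(X,w)]|^{2}\bigr],\\
T&=\frac1{2n}\sum_{i=1}^{n}|Y_{i}-E_{w}[r(X_{i},w)]|^{2},\\
V&=\sum_{i=1}^{n}\Bigl(E_{w}[|r(X_{i},w)|^{2}]-|E_{w}[r(X_{i},w)]|^{2}\Bigr).
\end{align*}
Put $S=N\sigma^{2}/2$. In a regular model containing $r_{0}$, the quantities
$n(E[G]-S)$ and $n(E[T]-S)$ tend to $\pm d\sigma^{2}/2$.
Watanabe \cite{W} found their limits for analytic models with arbitrary
singularities.

His proof follows the method he developed for density estimation
\cite{W2009,W2010,W2018}, and we know of no proof by a different route.
The posterior is first restricted to a neighborhood of the true parameters and
lifted to a resolution of singularities. There the empirical process is divided
by a monomial, and tightness of the quotient is proved, together with moment bounds
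for its supremum and that of its gradient. Finally the limiting posterior is
constructed on the dominant charts, by expanding a Schwartz distribution with an
error bound that is uniform in the process. For the main estimates
(Lemmas 3, 10 and 11 of \cite{W}) the reader is referred to monographs.
Parts of this method have since been made more elementary.
Bhattacharya, Pati and Plummer \cite{BPP} treat the marginal likelihood in normal
crossing form by conditioning. Wang and Yang \cite{WY} obtain risk bounds of order
$(\log n)/n$ by comparison with a nonrandom Laplace integral.

In this paper two observations replace all the steps just listed.
The first is that $r(x,w)-r_{0}(x)$ is a linear function of a vector $\theta(w)$
in a Hilbert space, where $|\theta(w)|$ is bounded by the $L^{2}(q)$ distance from
$r(\cdot,w)$ to $r_{0}$ (Lemma \ref{lem:linear}). The central limit theorem then
supplies both convergence in law and uniform integrability.
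The second is that a ratio of Laplace integrals converges as soon as it is bounded
(Lemma \ref{lem:ratio}). This gives the existence of all the limits we need, and
l'H\^opital's rule gives the relation between them that involves the threshold
(Lemma \ref{lem:limit}). From \cite{W} we keep the Gaussian integration by parts
and the concluding algebra, both of which are written out below.

\vskip3mm\noindent
{\bf Example.} Let $X$ be uniform on $[-1,1]$ and $r_{0}=0$. The model used as an
illustration in \cite{W} can be written
\[
a_{1}\sin(b_{1}x)+a_{2}\sin(b_{2}x)=\sum_{j\ge0}\frac{(-1)^{j}x^{2j+1}}{(2j+1)!}\,\theta_{j},
\qquad \theta_{j}=a_{1}b_{1}^{2j+1}+a_{2}b_{2}^{2j+1}.
\]
It is linear in $\theta=(\theta_{j})$, and the singular set of true parameters is
mapped to the single point $\theta=0$. The singularities survive only in the prior
distribution of $\theta$.

\section{Main Results}

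The hypotheses are those of \cite{W}, with a weaker condition on $s$.

\vskip3mm\noindent
{\bf Basic Assumptions.}\\
(A1) $W=\{w;\ \pi_{1}(w)\ge0,\dots,\pi_{k}(w)\ge0\}$ is compact with nonempty
interior, and $\varphi=\varphi_{1}\varphi_{2}$. Here $\pi_{j}$ and $\varphi_{1}$ are
real analytic and $\varphi_{2}$ is $C^{\infty}$ on an open set $W^{*}\supset W$,
with $\varphi_{1}\ge0$ and $\varphi_{2}>0$ on $W$.\\
(A2) For some $s\ge4$, the function $f(x,w)=r(x,w)-r_{0}(x)$ is analytic on $W^{*}$
with values in $L^{s}(q)$. That is, near each point it is the sum of a power series
in $w$ that converges absolutely in the norm of $L^{s}(q)$.\\
(A3) $f(\cdot,w_{0})=0$ for some $w_{0}\in W$.

\vskip3mm\noindent
Define
\[
K(w)=\frac12E[|f(X,w)|^{2}],\qquad
\zeta(z)=\int_{W}K(w)^{z}\varphi(w)dw\quad(\mathrm{Re}\,z>0).
\]
By (A2), $K$ is real analytic on $W^{*}$. The first lemma is classical
\cite{Atiyah,BG}.

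\begin{lemma}\label{lem:zeta}
The function $\zeta$ extends meromorphically to $\mathbb C$, and its poles are
negative rational numbers.
\end{lemma}

Two nondegeneracy conditions are tacit in \cite{W}, and we count them among the
basic assumptions: $\zeta$ has a pole, and $\{K=0\}$ has prior measure zero.
The first is needed to define $\lambda$ below. The second is used in \cite{W} when
$K$ is made a monomial, and it follows from the first if $W^{*}$ is connected.

\begin{lemma}\label{lem:V}
Under the basic assumptions, $E[V]$ has a finite limit as $n\to\infty$.
\end{lemma}

\begin{defn}
The real log canonical threshold is the number $\lambda>0$ such that $-\lambda$ is
the largest pole of $\zeta$. We write $m$ for the order of this pole.
The singular fluctuation is $\nu=(\beta/2)\lim_{n\to\infty}E[V]\ge0$.
\end{defn}

\begin{theorem}\label{thm:main}
Under the basic assumptions,
\begin{align*}
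\lim_{n\to\infty}n(E[G]-S)&=\frac{\lambda-\nu}{\beta}+\nu\sigma^{2},\\
\lim_{n\to\infty}n(E[T]-S)&=\frac{\lambda-\nu}{\beta}-\nu\sigma^{2}.
\end{align*}
\end{theorem}

The second theorem expresses $E[G]$ through quantities computed from the sample alone.

\begin{theorem}\label{thm:state}
Under the basic assumptions,
\[
E[G]=E\Bigl[\Bigl(1+\frac{2\beta V}{nN}\Bigr)T\Bigr]+o\Bigl(\frac1n\Bigr).
\]
\end{theorem}

In \cite{W}, Lemma \ref{lem:V} and Theorem \ref{thm:main} are stated for $s\ge8$,
and Theorem \ref{thm:state} for $s\ge12$. We prove all three in
Section \ref{sec:proof}. Lemma \ref{lem:zeta} is proved in the Appendix.

\section{Preparation of Proof}

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the Hilbert--Schmidt
norm of an operator, which dominates its operator norm. The letter $C$ denotes
a finite nonrandom constant that may change from line to line.

We use one fact from algebra. The ring $\mathcal O$ of germs of real analytic
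functions at $0\in\R^{d}$ is a Noetherian local ring \cite{Ruiz}. If $\mathfrak m$ is
its maximal ideal, Krull's intersection theorem \cite[Corollary 10.19]{AM},
applied to $\mathcal O/\mathcal I$, gives
\begin{equation}\label{eq:krull}
\mathcal I=\bigcap_{j\ge1}(\mathcal I+\mathfrak m^{j})
\quad\text{for every ideal }\mathcal I\subset\mathcal O .
\end{equation}
The next lemma takes the place of the factorization of $f$ on the resolved manifold
in \cite{W}. Controlling an analytic family by an ideal is a familiar idea; see
\cite{Yomdin} for Bautin ideals and \cite{Lin} for statistical models.

\begin{lemma}\label{lem:linear}
There exist a separable real Hilbert space $\Hs$, a $C^{\infty}$ map
$\theta:\R^{d}\to\Hs$, and operators $\Phi(x):\Hs\to\R^{N}$, measurable in $x$,
such that $E[\|\Phi(X)\|^{4}]<\infty$ and, for each $w\in W$,
\[
f(X,w)=\Phi(X)\theta(w)\quad\text{a.s.},\qquad |\theta(w)|^{2}\le K(w).
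\]
\end{lemma}

\begin{proof}
We first work near one point of $W$. After a translation and a dilation, the point is
$0$ and $f(x,w)=\sum_{\alpha}a_{\alpha}(x)w^{\alpha}$ on $(-1,1)^{d}$, where the
$L^{4}(q)$ norms of the $a_{\alpha}$ are summable. In the space $\ell^{2}$ of
sequences $h=(h_{\alpha})$, put
\[
p(w)=(w^{\alpha})_{\alpha},\qquad
\Phi(x)h=\sum_{\alpha}h_{\alpha}a_{\alpha}(x),\qquad
A=E[\Phi(X)^{*}\Phi(X)].
\]
The map $p$ is analytic, $\|\Phi(X)\|\le\sum_{\alpha}|a_{\alpha}(X)|$ has a finite
fourth moment, and $f(X,w)=\Phi(X)p(w)$ a.s. Let $\Pi$ be the orthogonal projection
onto the closure of the range of $A$, and set $\theta(w)=\Pi p(w)$. Since
$p(w)-\theta(w)\in\ker A$ and $\ip{Ah}{h}=E[|\Phi(X)h|^{2}]$, we still have
$f(X,w)=\Phi(X)\theta(w)$ a.s.

We claim that $|\theta|\le C\sqrt K$ near $0$. Regard $\ell^{2}$ as a subspace of
$\mathcal O$ by writing $h(w)=\ip{h}{p(w)}$, and consider the ideal
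\[
\mathcal I=\{h\in\mathcal O;\ |h|\le C_{h}\sqrt K
\text{ near $0$ for some constant }C_{h}\}.
\]
It contains the range of $A$, because $\ip{Ah}{p(w)}^{2}\le2K(w)\ip{Ah}{h}$ by the
Cauchy--Schwarz inequality. Membership in $\mathcal I+\mathfrak m^{j}$ is a linear
condition on the finitely many Taylor coefficients of degree less than $j$. Hence
$\mathcal I\cap\ell^{2}$ is closed in $\ell^{2}$ by (\ref{eq:krull}), and so
$\ip{h}{\theta(\cdot)}=\Pi h$ belongs to $\mathcal I$ for every $h\in\ell^{2}$.

If the claim failed, there would be points $w_{j}\to0$ with
$|\theta(w_{j})|>j\sqrt{K(w_{j})}$. The vectors $e_{j}=j\theta(w_{j})/|\theta(w_{j})|$
would satisfy $|\ip{h}{e_{j}}|\le C_{\Pi h}$ for each $h$ and all large $j$, while
$|e_{j}|=j$. This contradicts the uniform boundedness principle.

Now cover $W$ by finitely many open sets $U_{l}$ carrying such pairs
$(\Phi_{l},\theta_{l})$ with $|\theta_{l}|\le C\sqrt K$ on $U_{l}$. Choose
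$\chi_{l}\in C_{c}^{\infty}(U_{l})$ with $\sum_{l}\chi_{l}=1$ on $W$. On
$\Hs=\bigoplus_{l}\ell^{2}$ put $\theta=\epsilon(\chi_{l}\theta_{l})_{l}$ and
$\Phi(x)(h_{l})_{l}=\epsilon^{-1}\sum_{l}\Phi_{l}(x)h_{l}$.
For small $\epsilon>0$ this pair has the required properties.
\end{proof}

By Fubini's theorem, replacing $f(x,w)$ by $\Phi(x)\theta(w)$ changes $G$, $T$ and $V$
only on a null event, so we make this replacement. Let $S_{i}=Y_{i}-r_{0}(X_{i})$ and
$S^{(n)}=\frac1{2n}\sum_{i}|S_{i}|^{2}$, so that $E[S^{(n)}]=S$. With $\Phi$ as in the
statement of Lemma \ref{lem:linear}, put
\[
A=E[\Phi(X)^{*}\Phi(X)],\quad
A_{n}=\frac1n\sum_{i=1}^{n}\Phi(X_{i})^{*}\Phi(X_{i}),\quad
\xi_{n}=\frac1{\sqrt n}\sum_{i=1}^{n}\Phi(X_{i})^{*}S_{i}.
\]
The operator $A$ is Hilbert--Schmidt, hence compact, and $\ip{A\theta}{\theta}=2K$
on $W$. In terms of $v=\sqrt n\,\theta(w)$,
\begin{equation}\label{eq:H}
H(w)=nS^{(n)}+\tfrac12\ip{A_{n}v}{v}-\ip{\xi_{n}}{v}.
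\end{equation}

\begin{defn}
With $\bar v=E_{w}[v]$, let
\[
Q_{1}=E_{w}[\ip{A_{n}v}{v}],\quad Q_{2}=\ip{A\bar v}{\bar v},\quad
Q_{3}=\ip{A_{n}\bar v}{\bar v},\quad Q_{4}=\ip{\xi_{n}}{\bar v}.
\]
\end{defn}

These variables are integrable because $\theta$ is bounded on $W$.
Expanding the squares gives
\begin{equation}\label{eq:GTV}
n(G-S)=\tfrac12Q_{2},\qquad n(T-S^{(n)})=\tfrac12Q_{3}-Q_{4},\qquad V=Q_{1}-Q_{3}.
\end{equation}
The following is Stein's identity \cite{Stein}, applied as in \cite{W}.

\begin{lemma}\label{lem:stein}
For every $n$, $E[Q_{4}]=\beta\sigma^{2}E[V]$.
\end{lemma}

\begin{proof}
We have $Q_{4}=\sum_{i}S_{i}\cdot E_{w}[f(X_{i},w)]$. Fix $X_{1},\dots,X_{n}$. Then
$E_{w}[f(X_{i},w)]$ is a bounded smooth function of $S_{1},\dots,S_{n}$ with bounded
first derivatives. Its divergence in $S_{i}$ is
$\beta(E_{w}[|f(X_{i},w)|^{2}]-|E_{w}[f(X_{i},w)]|^{2})$.
Integrate by parts against the normal density of $S_{i}$, sum over $i$, and average
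over $X_{1},\dots,X_{n}$.
\end{proof}

\section{Laplace Integrals}

Nothing in this section or the next is random. For $g\in C^{\infty}(W^{*})$ and $t>0$, let
\[
Z_{g}(t)=\int_{W}g(w)e^{-\beta tK(w)}\varphi(w)dw,\qquad Z(t)=Z_{1}(t).
\]
The form of the expansion of these integrals is classical; see \cite[\S7]{AGV} and
\cite[Theorem 2.10]{Lin}. For completeness, the Appendix derives it from Hironaka's
theorem, together with Lemma \ref{lem:zeta}.

\begin{lemma}\label{lem:laplace}
For every $b>0$, as $t\to\infty$, $Z_{g}(t)$ equals a finite linear combination of
functions $t^{-a}(\log t)^{j}$ plus $O(t^{-b})$. Moreover,
$Z(t)\sim c_{0}\,t^{-\lambda}(\log t)^{m-1}$ for some $c_{0}>0$.
\end{lemma}

In particular, for fixed $c,c'>0$,
\begin{equation}\label{eq:Z}
\sup_{t\ge1}\frac{Z(ct)}{Z(c't)}<\infty,\qquad
\lim_{t\to\infty}\frac{\log Z(t)}{\log t}=-\lambda .
\end{equation}
We never need the values of the coefficients. Apart from (\ref{eq:Z}), we use only
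the following consequence.

\begin{lemma}\label{lem:ratio}
Let $\ell\ge0$. If $t^{\ell}Z_{g}(t)/Z(t)$ is bounded for $t\ge1$, then it converges as
$t\to\infty$.
\end{lemma}

\begin{proof}
Take $b>\lambda+\ell$ in Lemma \ref{lem:laplace}. The function
$t^{\ell+\lambda}(\log t)^{1-m}Z_{g}(t)$ is bounded for large $t$, and up to $o(1)$ it is
a finite linear combination of distinct functions $t^{a}(\log t)^{j}$ with $a\in\R$,
$j\in\mathbb Z$. A nonzero combination is asymptotic to its dominant term.
Being bounded, that term is constant or tends to zero.
\end{proof}

\section{Rescaled Distribution}

\begin{defn}
For a real number $t\ge1$, a Hilbert--Schmidt operator $B$ on $\Hs$, and $y\in\Hs$,
write $v=\sqrt t\,\theta(w)$ and
\[
H_{B,y}=\tfrac12\ip{Bv}{v}-\ip{y}{v},\qquad
E^{t,B,y}[F]=\frac{\int_{W}Fe^{-\beta H_{B,y}}\varphi\,dw}
{\int_{W}e^{-\beta H_{B,y}}\varphi\,dw}.
\]
\end{defn}

By (\ref{eq:H}), $E_{w}=E^{n,A_{n},\xi_{n}}$. We have $\ip{Av}{v}=2tK$ and
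$|v|^{2}\le tK$, and hence $|\ip{y}{v}|\le tK/4+|y|^{2}$. Therefore
\begin{equation}\label{eq:sandwich}
\tfrac14tK-|y|^{2}\le H_{B,y}\le2tK+|y|^{2}\qquad\text{if }\|B-A\|\le1 .
\end{equation}

\begin{lemma}\label{lem:bound}
There is a constant $C$ such that, for all $t\ge1$, $y\in\Hs$ and $\|B-A\|\le1$,
\[
E^{t,B,y}[|v|^{2}]\le E^{t,B,y}[tK]\le C(1+|y|^{2}).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality and (\ref{eq:sandwich}),
\[
\frac\beta8E^{t,B,y}[tK]\le\log E^{t,B,y}[e^{\beta tK/8}]
\le2\beta|y|^{2}+\log\frac{Z(t/8)}{Z(2t)} .
\]
The last term is bounded by (\ref{eq:Z}).
\end{proof}

The second formula of the next lemma corresponds to Lemma 9 of \cite{W}, which is
derived there from the explicit limiting posterior.

\begin{lemma}\label{lem:limit}
For each $y\in\Hs$ there is a vector $\mu(y)\in\Hs$ such that, as $t\to\infty$,
$\|B-A\|\to0$ and $|y'-y|\to0$ jointly,
\[
E^{t,B,y'}[v]\to\mu(y)\ \text{ weakly},\qquad
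E^{t,B,y'}[2tK]\to\ip{y}{\mu(y)}+\frac{2\lambda}{\beta}.
\]
\end{lemma}

\begin{proof}
Let $F$ be one of $1$, $tK$, or $\ip{h}{v}$ with $h\in\Hs$, so that $|F|\le C(1+tK)$.
In this proof constants may depend on $y$ and $h$. Put
\[
J_{F}(t,B,y)=\frac1{Z(t)}\int_{W}Fe^{-\beta H_{B,y}}\varphi\,dw .
\]

{\it Existence of the limits.} Expanding $e^{\beta\ip{y}{v}}$ gives
\[
J_{F}(t,A,y)=\sum_{j=0}^{\infty}\frac1{Z(t)}
\int_{W}F\,\frac{(\beta\ip{y}{v})^{j}}{j!}\,e^{-\beta tK}\varphi\,dw .
\]
Since $|x|^{j}/j!\le2^{-j}e^{2|x|}$, the absolute value of the $j$th integrand is at most
\[
C2^{-j}(1+tK)e^{2\beta|y|\sqrt{tK}-\beta tK}\varphi\le C2^{-j}e^{-\beta tK/2}\varphi .
\]
This justifies the expansion, and by (\ref{eq:Z}) it bounds the $j$th term by $C2^{-j}$
for all $t\ge1$. Each term has the form $t^{\ell}Z_{g}(t)/Z(t)$ with $g$ smooth and
independent of $t$, so it converges by Lemma \ref{lem:ratio}.
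By dominated convergence, $J_{F}(t,A,y)$ converges. The limit of $J_{1}(t,A,y)$ is
positive, since $J_{1}(t,A,y)\ge e^{-\beta|y|^{2}}Z(2t)/Z(t)$.

Next let $\delta=\|B-A\|+|y'-y|\le1$. Then $|H_{B,y'}-H_{A,y}|\le\delta(1+tK)$, so the
mean value theorem, (\ref{eq:sandwich}) and (\ref{eq:Z}) give
\begin{align*}
|J_{F}(t,B,y')-J_{F}(t,A,y)|
&\le\frac{C\delta}{Z(t)}\int_{W}(1+tK)^{2}e^{-\beta tK/4}\varphi\,dw\\
&\le C\delta\,\frac{Z(t/8)}{Z(t)}\le C\delta .
\end{align*}
Thus $E^{t,B,y'}[F]=J_{F}/J_{1}$ has a joint limit. For $F=\ip{h}{v}$ the limit is a linear
functional of $h$, which is bounded by Lemma \ref{lem:bound}. We write it as
$\ip{h}{\mu(y)}$.

{\it The relation between the limits.} Consider
\[
L(t)=\int_{W}e^{-\beta tK+\beta\sqrt t\,\ip{y}{\theta}}\varphi\,dw=Z(t)J_{1}(t,A,y).
\]
Since $J_{1}$ has a finite positive limit, $\log L(t)/\log t\to-\lambda$ by (\ref{eq:Z}).
On the other hand,
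\[
\frac{tL'(t)}{L(t)}=-\frac\beta2\,E^{t,A,y}[2tK-\ip{y}{v}],
\]
and we have just shown that the right side converges. By l'H\^opital's rule its limit
equals that of $\log L(t)/\log t$. This is the second formula.
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

We use three standard facts from probability.

(P1) If $\eta_{i}$ are independent, identically distributed, centered vectors in a
separable Hilbert space with $E[|\eta_{1}|^{2}]<\infty$, then
$n^{-1/2}\sum_{i\le n}\eta_{i}$ converges in law to a Gaussian vector $\eta$ with
$E[|\eta|^{2}]=E[|\eta_{1}|^{2}]$ \cite[Chapter 10]{LT}.

(P2) For real random variables converging in law, uniform integrability implies that the
means converge to the mean of the limit. The converse holds if the variables and the
limit are nonnegative and integrable \cite[Theorems 3.5 and 3.6]{Bill}.

(P3) A sequence converging in law in a separable metric space can be realized, with the
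same individual laws, as an almost surely convergent sequence \cite[Theorem 6.7]{Bill}.

\subsection{Proof of Lemma \ref{lem:V}}

\begin{proof}
Apply (P1) to the pairs
$\eta_{i}=(\Phi(X_{i})^{*}S_{i},\ \Phi(X_{i})^{*}\Phi(X_{i})-A)$, which are square
integrable because $E[\|\Phi(X)\|^{4}]<\infty$. It follows that $(A_{n},\xi_{n})$ converges
in law to $(A,\xi)$ for a Gaussian vector $\xi$. It also follows that
\[
R_{n}=1+|\xi_{n}|^{2}+n\|A_{n}-A\|^{2}
\]
converges in law, and that the limit and every $R_{n}$ have the same mean
$1+E[|\eta_{1}|^{2}]$. By (P2), the sequence $R_{n}$ is uniformly integrable.

We have
\begin{equation}\label{eq:dom}
(1+\|A_{n}\|)^{2}E_{w}[|v|^{2}]\le CR_{n}.
\end{equation}
Indeed, if $\|A_{n}-A\|\le1$ this follows from Lemma \ref{lem:bound}. Otherwise it follows
from $1+\|A_{n}\|\le(2+\|A\|)\|A_{n}-A\|$ and $|v|^{2}\le n\max_{W}K$.
Since $|\bar v|^{2}\le E_{w}[|v|^{2}]$, we obtain $|Q_{j}|\le CR_{n}$ for $j=1,\dots,4$.
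Hence each $Q_{j}$ is uniformly integrable in $n$.

For fixed $n$, each $Q_{j}$ is a continuous function of $(A_{n},\xi_{n})$. To find the limit
of its mean we may therefore assume, by (P3), that $(A_{n},\xi_{n})\to(A,\xi)$ almost surely.
By Lemma \ref{lem:limit}, $\bar v\to\mu(\xi)$ weakly, so $A\bar v\to A\mu(\xi)$ in norm
because $A$ is compact. By Lemma \ref{lem:bound}, both $|Q_{1}-E_{w}[2nK]|$ and
$|Q_{3}-Q_{2}|$ are at most $\|A_{n}-A\|E_{w}[|v|^{2}]\to0$. Thus, almost surely,
\[
Q_{1}\to\ip{\xi}{\mu(\xi)}+\frac{2\lambda}\beta,\qquad
Q_{2},Q_{3}\to\ip{A\mu(\xi)}{\mu(\xi)},\qquad
Q_{4}\to\ip{\xi}{\mu(\xi)} .
\]
By uniform integrability, $\gamma_{1}=E[\ip{\xi}{\mu(\xi)}]$ and
$\gamma_{2}=E[\ip{A\mu(\xi)}{\mu(\xi)}]$ are finite, and
\begin{equation}\label{eq:means}
E[Q_{1}]\to\gamma_{1}+\frac{2\lambda}\beta,\qquad
E[Q_{2}],E[Q_{3}]\to\gamma_{2},\qquad E[Q_{4}]\to\gamma_{1}.
\end{equation}
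In particular $E[V]=E[Q_{1}]-E[Q_{3}]$ converges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By (\ref{eq:means}), the definition of $\nu$ and Lemma \ref{lem:stein} give, respectively,
\[
\frac{2\nu}\beta=\gamma_{1}+\frac{2\lambda}\beta-\gamma_{2},\qquad
\gamma_{1}=2\nu\sigma^{2}.
\]
Hence $\gamma_{2}/2=(\lambda-\nu)/\beta+\nu\sigma^{2}$. By (\ref{eq:GTV}) and
(\ref{eq:means}), $n(E[G]-S)\to\gamma_{2}/2$ and $n(E[T]-S)\to\gamma_{2}/2-\gamma_{1}$.
These are the stated limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:state}}

\begin{proof}
Both $n(E[G]-E[T])$ and $(2\beta/N)E[V]S$ tend to $2\nu\sigma^{2}$. It therefore suffices to
show that $E[V|T-S|]\to0$. Put $\Delta_{n}=|S^{(n)}-S|$. It is independent of
$\mathcal X=(X_{1},\dots,X_{n})$, and $E[\Delta_{n}^{2}]=N\sigma^{4}/(2n)$.
By (\ref{eq:GTV}) and $|Q_{j}|\le CR_{n}$,
\[
V|T-S|\le CR_{n}(\Delta_{n}+R_{n}/n)\to0\quad\text{in probability.}
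\]
It remains to check uniform integrability. We have $V\le\|A_{n}\|E_{w}[|v|^{2}]$ and
$0\le T\le2S^{(n)}+Q_{3}/n\le2S^{(n)}+C\|A_{n}\|$. Hence (\ref{eq:dom}) gives
\[
V|T-S|\le C(R_{n}+\Delta_{n}R_{n}).
\]
Given $\mathcal X$, the operator $A_{n}$ is fixed and $\xi_{n}$ is a centered Gaussian vector,
so $E[R_{n}^{2}|\mathcal X]\le3E[R_{n}|\mathcal X]^{2}$. The conditional Cauchy--Schwarz
inequality yields $E[\Delta_{n}R_{n}]\le Cn^{-1/2}E[R_{n}]\to0$.
Since $R_{n}$ is uniformly integrable, so is $V|T-S|$.
\end{proof}

\section{Conclusion}

An analytic regression model is a linear model in a Hilbert space, and its singularities
affect only the prior on the linear parameter. In this form Watanabe's limit theorem comes
from two differentiations. The derivative in the noise gives the terms $\pm\nu\sigma^{2}$,
and the derivative in the sample size gives $\lambda$. Neither step requires a description
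of the limiting posterior, and fourth moments suffice throughout.

\section*{Appendix}

We give the classical proof of Lemmas \ref{lem:zeta} and \ref{lem:laplace}. It rests on
Hironaka's theorem \cite{Hironaka} in the following local form; see \cite{Atiyah} and
\cite[Theorem 2.2 and Corollary 2.3]{Lin}.

\begin{quote}
Let $F_{1},\dots,F_{l}$ be nonzero germs of real analytic functions at a point of $\R^{d}$.
There are a neighborhood $U$ of the point, a real analytic $d$-manifold $\tilde U$, and a
proper analytic map $\rho:\tilde U\to U$ that is an isomorphism over
$\{F_{1}\cdots F_{l}\ne0\}$, with the following property. Each point of $\tilde U$ is the
origin of a chart in which every $F_{j}\circ\rho$, and the Jacobian determinant of $\rho$,
is a monomial times a nowhere vanishing analytic function.
\end{quote}

\begin{proof}[Proof of Lemmas \ref{lem:zeta} and \ref{lem:laplace}]
Let $\zeta_{g}(z)=\int_{W}K^{z}g\varphi\,dw$. An open set on which $K$ vanishes has prior
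measure zero and can be ignored. At every other point of $W$, apply the theorem to $K$ and
to those $\pi_{j}$ whose germs are nonzero. In a cubical chart each $\pi_{j}\circ\rho$ has
constant sign on each open orthant, so the preimage of $W$ is a union of orthants up to a
null set. Take partitions of unity on $W$ and on the compact preimages of their supports,
and reflect coordinates. Then $\zeta_{g}(z)$ becomes a finite sum of integrals
\[
\int_{[0,\infty)^{d}}u^{\kappa z+\tau}\,\omega(u)^{z}\psi(u)\,du ,
\]
where $\kappa,\tau$ are multi-indices of nonnegative integers,
$\psi\in C_{c}^{\infty}(\R^{d})$, and $\omega$ is positive and analytic near the support of
$\psi$. The same change of variables shows that $\int_{W}K^{-c}\varphi\,dw<\infty$ for some
$c>0$, which we may take smaller than every $1/\kappa_{j}$.

Integrating by parts $p$ times in each variable turns such an integral into
\[
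\frac{(-1)^{dp}}{\prod_{j=1}^{d}\prod_{i=1}^{p}(\kappa_{j}z+\tau_{j}+i)}
\int_{[0,\infty)^{d}}u^{\kappa z+\tau}(u_{1}\cdots u_{d})^{p}\,
(\partial_{1}\cdots\partial_{d})^{p}(\omega^{z}\psi)\,du .
\]
The new integral is holomorphic in the region where $\kappa_{j}\mathrm{Re}\,z>-p$ for all $j$,
and it is bounded by a polynomial in $|z|$ on each closed vertical strip in that region.
Since $p$ is arbitrary, $\zeta_{g}$ is meromorphic on $\mathbb C$, with poles among the numbers
$-(\tau_{j}+i)/\kappa_{j}$, $\kappa_{j}\neq0$. It grows at most polynomially as
$|\mathrm{Im}\,z|\to\infty$ in any vertical strip. The case $g=1$ gives Lemma \ref{lem:zeta}.

For $x>0$ we have $e^{-x}=\frac1{2\pi i}\int_{\mathrm{Re}\,z=c}\Gamma(z)x^{-z}dz$, and
$\Gamma$ decays exponentially in vertical strips. By Fubini's theorem,
\[
Z_{g}(t)=\frac1{2\pi i}\int_{\mathrm{Re}\,z=c}\Gamma(z)\,\zeta_{g}(-z)\,(\beta t)^{-z}dz .
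\]
Move the line of integration to $\mathrm{Re}\,z=b$, after increasing $b$ so that $b>c$ and the
line contains no pole. The integral over the new line is $O(t^{-b})$. Finitely many poles are
crossed. Since $\Gamma$ has no zeros, a pole of $\zeta_{g}(-z)$ of order $j$ at $z=a$
contributes $t^{-a}$ times a polynomial in $\log t$ of degree exactly $j-1$. For $g=1$ the
first pole is at $\lambda$ and has order $m$. Its leading coefficient $c_{0}$ is nonzero, and
it is positive because $Z>0$. This proves Lemma \ref{lem:laplace}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko,
{\it Singularities of Differentiable Maps, Vol. II}, Birkh\"auser, 1988.

\bibitem{Atiyah} M. F. Atiyah, Resolution of singularities and division of distributions,
{\it Comm. Pure Appl. Math.} 23 (1970), 145--150.

\bibitem{AM} M. F. Atiyah and I. G. Macdonald,
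{\it Introduction to Commutative Algebra}, Addison-Wesley, 1969.

\bibitem{BG} I. N. Bernstein and S. I. Gelfand, Meromorphic property of the functions
$P^{\lambda}$, {\it Funct. Anal. Appl.} 3 (1969), 68--69.

\bibitem{BPP} A. Bhattacharya, D. Pati and S. Plummer, Evidence bounds in singular models:
probabilistic and variational perspectives, arXiv:2008.04537, 2020.

\bibitem{Bill} P. Billingsley, {\it Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{Hironaka} H. Hironaka, Resolution of singularities of an algebraic variety over a field
of characteristic zero, I, II, {\it Ann. of Math.} 79 (1964), 109--326.

\bibitem{LT} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces}, Springer, 1991.

\bibitem{Lin} S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal
likelihood integrals, {\it J. Algebraic Statistics} 8 (2017); arXiv:1003.5338.

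\bibitem{Ruiz} J. M. Ruiz, {\it The Basic Theory of Power Series}, Vieweg, 1993.

\bibitem{Stein} C. M. Stein, Estimation of the mean of a multivariate normal distribution,
{\it Ann. Statist.} 9 (1981), 1135--1151.

\bibitem{WY} C. Wang and Y. Yang, PAC-Bayes bounds for Gibbs posteriors via singular learning
theory, arXiv:2604.17219, 2026.

\bibitem{W} S. Watanabe, A limit theorem in singular regression problem,
{\it Adv. Stud. Pure Math.} 57 (2010), 473--492; arXiv:0901.2376.
Numbering refers to the arXiv version.

\bibitem{W2009} S. Watanabe, {\it Algebraic Geometry and Statistical Learning Theory},
Cambridge University Press, 2009.

\bibitem{W2010} S. Watanabe, Equations of states in singular statistical estimation,
{\it Neural Networks} 23 (2010), 20--34.

\bibitem{W2018} S. Watanabe, {\it Mathematical Theory of Bayesian Statistics}, CRC Press, 2018.

\bibitem{Yomdin} Y. Yomdin, Bautin ideals and Taylor domination,
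{\it Publ. Mat.} 58 (2014), no. S1, 529--541.

\end{thebibliography}

\end{document}
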